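\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\phi}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sph}{\widehat{\mathbb{C}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\om}{\widehat{\omega}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
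\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\capa}{cap}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[definition]{Remark}

\title{\textsc{Degenerate block Toeplitz determinants and exact super-exponential
error rates for fermionic chains with non-commuting algebraic symbols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two translation-invariant quasi-free states of a fermionic chain can sometimes be told apart on $n$ sites with an error that vanishes faster than exponentially. We determine the error asymptotics at speed $n^2$ for gauge-invariant states with piecewise algebraic symbols and invertible local densities. The number of modes per site is arbitrary and the symbols need not commute, so the states may be ground states of two unrelated finite-range hopping Hamiltonians. We prove that the Chernoff, the direct and the strong converse exponents exist at this speed, and that the Chernoff exponent is positive exactly when the symbols are at norm distance one on a set of positive measure. The main step is a Szeg\H o-type theorem for positive semi-definite, piecewise algebraic matrix symbols with non-trivial kernels: $-n^{-2}\log\det T_n$ converges to the value of an obstacle problem for Hermitian matrix fields on the Riemann sphere with holomorphic spectral flags. The fidelity exponent is a sum of two such values. The R\'enyi divergences that govern the errors are limits of finite combinations of such values, with an explicit error bound. The proof rests on a higher-rank version of a theorem of Eremenko and Sodin on subharmonic functions. In the Szeg\H o-type theorem, algebraicity cannot be weakened to real analyticity.
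\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a quantum system of size $n$ is in one of two known states, $\rho_n$ or $\sigma_n$, and that a test $0\le T\le I$ is used to decide which. The two error probabilities are $\ep_0(T):=\Tr\rho_n(I-T)$ and $\ep_1(T):=\Tr\sigma_nT$. For i.i.d.~states their optimal trade-off takes place on the exponential scale, and is described by the Petz-type and the sandwiched R\'enyi divergences \cite{ANSV,Hayashi,MO,NS}.

A basic correlated model is a chain with $d$ fermionic modes per site, in a translation-invariant and gauge-invariant quasi-free state. Two such states are given by $d\times d$ matrix functions $0\le\bq,\br\le I$ on the unit circle, called their symbols, and $\rho_n,\sigma_n$ are their densities on $n$ consecutive sites. When the symbols stay away from $0$ and $I$, the errors are again exponential. The exponents were found in \cite{MHOF,MO2} for $d=1$, and by Mar\'oti-Zareczky and Mosonyi \cite{MM} for every $d$.

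This assumption excludes ground states, whose symbols are projections, and for these the behaviour can be different. Bunth, Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ} constructed single-mode examples in which both errors are at most $e^{-cn\log n}$. The same bound was obtained in \cite{MM} for matrix symbols that satisfy a Lipschitz and an orthogonality condition on an interval. That paper leaves open what the error asymptotics actually are when there are several modes per site.

Here we answer this question for piecewise algebraic symbols, and for the somewhat larger class of Definition \ref{def:admissible}, assuming that the local densities are invertible. The Fermi projections of every finite-range hopping Hamiltonian are piecewise algebraic. No relation between $\bq$ and $\br$ is assumed. Put
\begin{equation}\label{eq:errors}
\ep_n^{\mathrm{sym}}:=\min_T\{\ep_0(T)+\ep_1(T)\},\qquad
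\ep_n(r):=\min\{\ep_0(T):\ \ep_1(T)\le e^{-rn^2}\}.
\end{equation}
We prove that the Petz-type divergences $D_{\alpha,1}(\rho_n\|\sigma_n)$ for $0<\alpha<1$, and the sandwiched divergences $D_{\alpha,\alpha}(\rho_n\|\sigma_n)$ for $\alpha>1$, converge after division by $n^2$. Writing $D^{(2)}$ for the limits, we obtain, for every $r>0$,
\begin{align}
\xi:=\lim_{n\to\infty}-\frac1{n^2}\log\ep_n^{\mathrm{sym}}
&=\sup_{0<\alpha<1}(1-\alpha)D^{(2)}_{\alpha,1},\label{eq:chernoff}\\
\lim_{n\to\infty}-\frac1{n^2}\log\ep_n(r)
&=\sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\big[r-D^{(2)}_{\alpha,1}\big]=:H_r,\label{eq:direct}\\
\lim_{n\to\infty}-\frac1{n^2}\log(1-\ep_n(r))
&=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[r-D^{(2)}_{\alpha,\alpha}\big]=:H_r^*.\label{eq:sc}
\end{align}
The exponent $\xi$ is finite, and it is positive if and only if $\|\bq-\br\|=1$ on a set of positive measure. The latter holds under the orthogonality condition of \cite{MM}. It also holds for any two ground states whose numbers of occupied bands differ on an interval of momenta. Within our class, the true speed in all these cases is therefore $n^2$.

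The limits are expressed through one variational quantity. Let $\bw\ge0$ be a piecewise algebraic matrix symbol, with block Toeplitz matrices $T_n(\bw)$. If $\bw$ has a kernel on an arc, the Szeg\H o theorem only says that $\det T_n(\bw)$ decays super-exponentially. Our main theorem, Theorem \ref{thm:szego}, states in its simplest case that
\begin{equation}\label{eq:intro szego}
\lim_{n\to\infty}-\frac1{n^2}\log\det T_n(\bw)
=\cC(\bw):=\sup_S\Big\{2\int_{\bT}\Tr S\dd\mu-\frac1{2\pi}\sum_{i=1}^d\int_{\sph}|\nabla\lambda_i(S)|^2\Big\}.
\end{equation}
Here $\mu$ is the normalized Haar measure of the unit circle $\bT$, and $S$ runs over Hermitian matrix fields on the Riemann sphere, with eigenvalues $\lambda_i(S)$. The span of the eigenvectors above any spectral gap must vary holomorphically, and on $\bT$ the eigenvectors with positive eigenvalues must lie in $\ker\bw$. In terms of $\cC$, the fidelity satisfies
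\begin{equation}\label{eq:fidelity}
\lim_{n\to\infty}-\frac1{n^2}\log\big\|\rho_n^{1/2}\sigma_n^{1/2}\big\|_1^2=\cC(I+\bq-\br)+\cC(I-\bq+\br).
\end{equation}
The divergences in \eqref{eq:chernoff}--\eqref{eq:sc} are given, to any prescribed accuracy, by finitely many problems of the same kind with larger matrices. We do not have closed forms in general; one is computed in Section \ref{sec:example}.

For $d=1$, \eqref{eq:intro szego} is the classical relation between Toeplitz determinants and logarithmic capacity; see \cite{Widom71} for an arc. Berman and Boucksom \cite{BB} proved a far-reaching weighted version for line bundles, and Finski \cite{Finski} described the exponentially small eigenvalues for scalar symbols. If the kernel of a matrix symbol is spanned by Bloch vectors of a single Hamiltonian, one can pass to the spectral curve, where the problem is scalar again. For two unrelated Hamiltonians this reduction is not available. One then has to make $\ell f$ small, where $\ell$ is an algebraic row vector and $f$ is a polynomial column vector. This is a least-squares relative of Hermite--Pad\'e approximation. For Pad\'e approximation ($d=2$) there is the theory of Stahl \cite{Stahl} and of Gonchar and Rakhmanov \cite{GR}, based on extremal systems of cuts. In higher rank, the picture conjectured by Nuttall \cite{Nuttall} has been confirmed in special cases, e.g.\ in \cite{KPSC}. We know of no earlier result that gives even the existence of the limit \eqref{eq:intro szego} for general $d$.

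The upper bound on the determinant comes from Donaldson's functional \cite{Donaldson85,Donaldson92}, evaluated along rays with weakly holomorphic flags, as in \cite{Simpson,UY}. For the lower bound we record the growth rate of $\ell f$ for all $\ell$ at once. This gives a map into a space of ultrametric norms, which is a Euclidean building. Harmonic maps into buildings were studied in \cite{GS}, and were related to exponential asymptotics in \cite{KNPS}. They motivate our argument, but we use none of their theory. What we need instead is Lemma \ref{lem:trace}: if all values of a family of norms are subharmonic, then so is its trace. In rank two this is due to Eremenko and Sodin \cite{ES}.

The paper is organized as follows. Section \ref{sec:prelim} fixes notation and recalls the results that we use. Section \ref{sec:szego} proves the Szeg\H o-type theorem. Section \ref{sec:renyi} applies it to R\'enyi divergences and proves \eqref{eq:chernoff}--\eqref{eq:sc} and \eqref{eq:fidelity}. Section \ref{sec:example} contains the example.

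\section{Preliminaries}\label{sec:prelim}

\subsection{General}

For a matrix $A$ we put $A^c:=I-A$, and $\|A\|_2$ is its Hilbert--Schmidt norm. The letter $C$ stands for constants independent of $n$. The coordinate on the Riemann sphere $\sph$ is $\zeta=x+iy$, with $\partial=\partial/\partial\zeta$ and $\db=\partial/\partial\bar\zeta$. Integrals over surfaces are taken against $\mathrm{d}x\,\mathrm{d}y$ in local coordinates; all our integrands make this conformally invariant.

We write $H^1$ for the Sobolev space of functions with square integrable gradient. Restrictions of such functions to arcs are understood as Sobolev boundary values. We often use that two $H^1$ functions have the same gradient almost everywhere on any measurable set on which they agree.

\subsection{Block Toeplitz operators}

Let $\cP_n\subset L^2(\bT,\mu;\bC^d)$ be the space of polynomials of degree less than $n$ with values in $\bC^d$. For a bounded matrix function $\bw$ on $\bT$, the operator $T_n(\bw)$ on $\cP_n$ is defined by
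\[
\langle f,T_n(\bw)g\rangle=\int_{\bT}\langle f,\bw g\rangle\dd\mu .
\]
The same formula on the Hardy space defines $T(\bw)$.

We call a bounded matrix function \emph{piecewise algebraic} if, after the removal of finitely many points from $\bT$, its entries are analytic branches of algebraic functions of $\zeta$ on each remaining arc. These are exactly the bounded semialgebraic matrix functions on $\bT$. By the Tarski--Seidenberg theorem the class is closed under sums, products, positive square roots, and spectral projections onto intervals.

\begin{definition}\label{def:admissible}
A measurable symbol $\bw\ge0$ is \emph{admissible} if $C^{-1}\tilde\bw\le\bw\le C\tilde\bw$ almost everywhere, for some piecewise algebraic $\tilde\bw\ge0$. A symbol $0\le\bq\le I$ defines an \emph{admissible state} if $\bq$ and $\bq^c$ are admissible, and $T_n(\bq)$ and $T_n(\bq^c)$ are invertible for every $n$.
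\end{definition}

\subsection{Fermionic systems}

Let $0<Q<I$ be an operator on a finite-dimensional Hilbert space, and put $K_Q:=Q(Q^c)^{-1}$. The gauge-invariant quasi-free state with symbol $Q$ has the density
\[
\om_Q=\det(Q^c)\bigoplus\nolimits_k K_Q^{\wedge k}
\]
on the Fock space. For $s,t\in\bR$ and $z>0$, the identity $\sum_k\Tr A^{\wedge k}=\det(I+A)$ gives
\begin{equation}\label{eq:finite}
\log\Tr\big(\om_Q^{s/2}\om_R^t\om_Q^{s/2}\big)^z
=sz\log\det Q^c+tz\log\det R^c+\Tr\log\big(I+(K_Q^{s/2}K_R^tK_Q^{s/2})^z\big);
\end{equation}
see \cite[Section 4.1]{MM}. The state of the chain with symbol $\bq$ has the density $\om_{Q_n}$ on $n$ sites, where $Q_n:=T_n(\bq)$. The last condition in Definition \ref{def:admissible} says that these densities are invertible.

\begin{rem}
Every measurable symbol with $cI\le\bq\le(1-c)I$, $c>0$, defines an admissible state. Next, let $\bh$ be a matrix Laurent polynomial that is Hermitian on $\bT$, that is, a finite-range hopping Hamiltonian. The ground state symbol $\bq=1_{(-\infty,\lambda_F]}(\bh)$ is piecewise algebraic. It defines an admissible state if, for instance, $\det(\bh(\zeta)-\lambda)$ is irreducible over $\bC(\zeta)$ and neither $\bq$ nor $\bq^c$ vanishes almost everywhere. Indeed, a polynomial vector that is annihilated by one left eigenvector of $\bh$ on an arc is annihilated by all of them, by analytic continuation, and hence is zero.
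\end{rem}

\subsection{Ultrametric norms}\label{sec:norms}

Let $V$ be a $d$-dimensional vector space over a countable field, so that $V$ has countably many subspaces and bases. By a \emph{norm} on $V$ we mean a function $\phi:V\setminus\{0\}\to\bR$ such that
\[
F^\phi_t:=\{\ell:\phi(\ell)\le t\}\cup\{0\}
\]
is a subspace for every $t$. Equivalently, $\phi(a\ell)=\phi(\ell)$ for scalars $a\ne0$, and $\phi(\ell+\ell')\le\max\{\phi(\ell),\phi(\ell')\}$. The maximum $\phi\vee\psi$ of two norms is a norm.

A basis is \emph{adapted} to a chain of subspaces if each member of the chain is spanned by a part of the basis. Any two chains have a common adapted basis. A basis is adapted to $\phi$ if it is adapted to the chain $(F_t^\phi)_t$. The values $\phi_1\le\dots\le\phi_d$ of $\phi$ on such a basis do not depend on its choice. Their sum $\tr\phi$ is the minimum of $\sum_i\phi(e_i)$ over all bases. We write $\tr_U\phi$ for the trace of the restriction to a subspace $U$.

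The quotient norm on $V/W$ is $\ell+W\mapsto\min_{w\in W}\phi(\ell+w)$. Its trace on $U/W$ is $\tr_U\phi-\tr_W\phi$. For any fixed basis of $V$ we have
\begin{equation}\label{eq:top}
\phi_{d-k+1}+\dots+\phi_d=\max\{\tr_U\phi:\ U\text{ is a coordinate subspace of dimension }k\}.
\end{equation}
The maximum is attained at any $U$ complementary to the span of the $d-k$ lowest vectors of an adapted basis.

For a subspace $0\ne W\ne V$, let $g_W$ be the length of the interval $\{t:F^\phi_t=W\}$, that is,
\begin{equation}\label{eq:gap}
g_W=\Big(\min_{V\setminus W}\phi-\max_{W\setminus\{0\}}\phi\Big)_+ .
\end{equation}
For the zero subspace put $g_0:=\phi_1$. Then $g_Wg_{W'}=0$ whenever $W$ and $W'$ are incomparable, and
\begin{equation}\label{eq:layers}
\phi(\ell)=\sum_{W\not\ni\ell}g_W,\qquad
\phi_i=\sum_{\dim W<i}g_W,\qquad
\tr\phi=\sum_{W\ne V}(\codim W)\,g_W .
\end{equation}

\subsection{Differences of subharmonic functions}

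On a plane domain, let $\cD$ be the space of differences of two locally bounded subharmonic functions. It is closed under finite maxima and minima, and is contained in $H^1_{\mathrm{loc}}$. For $g\in\cD$ the Laplacian $\Delta g$ is a locally finite signed measure, and the radial mollifications of $g$ converge to $g$ at every point. In particular, $\Delta g\ge0$ implies that $g$ is subharmonic, and the boundary values of $g$ on an arc are its pointwise values.

\begin{lemma}\label{lem:delta}
Let $g_1,g_2,g_3\in\cD$ be non-negative.
\begin{enumerate}
\item[(i)] The restriction of $\Delta g_1$ to $\{g_1=0\}$ is non-negative.
\item[(ii)] If $g_1g_2=0$, then the restriction of $\Delta g_1$ to $\{g_2>0\}$ is zero.
\item[(iii)] If $g_ig_j=0$ for all $i\ne j$, then the lattice minimum of $\Delta g_1,\Delta g_2,\Delta g_3$ is non-positive.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Grishin's lemma; see \cite{Fuglede}. Both (i) and (ii) follow from $\int\eta\dd\Delta g_1=-\int\nabla\eta\cdot\nabla g_1$, which holds by mollification when $\eta$ is a member of $\cD$ times a test function $\chi$. For (i) take $\eta=\chi(1-g_1/\ep)_+$ with $\chi\ge0$, and let $\ep\to0$. For (ii) take $\eta=\chi g_2$.

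For (iii) we use the theorem of Eremenko, Fuglede and Sodin \cite{EFS}: finitely many differences $v_i$ of subharmonic functions on a plane domain satisfy
\[
\Delta\min_iv_i\ \ge\ \bigwedge_{i<j}\Delta\min\{v_i,v_j\}.
\]
For $v_i=-g_i$ this reads $\sum_i\Delta g_i\le\bigvee_{i<j}(\Delta g_i+\Delta g_j)$, which is (iii).
\end{proof}

\section{A Szeg\H o-type theorem for degenerate symbols}\label{sec:szego}

Throughout this section $\bw_1,\dots,\bw_m$ are admissible $d\times d$ symbols, $\tau_1,\dots,\tau_m\in\bR$, and
\begin{equation}\label{eq:weighted}
\bw^{(n)}:=\sum_{j=1}^me^{-2n\tau_j}\bw_j .
\end{equation}
The exponential weights will be needed for fractional powers in Section \ref{sec:renyi}.

\begin{definition}\label{def:flag}
A \emph{flag field} is a bounded $H^1$ map $S$ from $\sph$ to the Hermitian $d\times d$ matrices whose spectral projections $P_\lambda$ satisfy, almost everywhere,
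\begin{equation}\label{eq:flag}
P_\lambda(\db S)P_{\lambda'}=0\qquad\text{for }\lambda<\lambda'.
\end{equation}
It is \emph{feasible} if, for every $j$ and almost everywhere on $\bT$, the eigenvectors of $S$ with eigenvalues greater than $\tau_j$ lie in $\ker\bw_j$. We put
\[
\cC:=\sup_{S\text{ feasible}}\Big\{2\int_{\bT}\Tr S\dd\mu-\frac1{2\pi}\sum_{i=1}^d\int_{\sph}|\nabla\lambda_i(S)|^2\Big\}.
\]
For a single symbol $\bw$ with $\tau=0$ we write $\cC(\bw)$.
\end{definition}

The projection $P$ onto a holomorphic subbundle satisfies $\db P=P(\db P)P^c$. Thus \eqref{eq:flag} is a weak form of the holomorphy condition stated after \eqref{eq:intro szego}. Note that $\cC$ depends on the symbols only through their kernels.

\subsection{The upper bound on the determinant}

\begin{lemma}\label{lem:strong}
For every bounded Hermitian $H^1$ matrix field $A$ on $\sph$ and every $n$,
\begin{equation}\label{eq:strong}
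\log\det T_n(e^A)\le n\int_{\bT}\Tr A\dd\mu+\frac1\pi\int_0^1(1-t)\int_{\sph}\big\|e^{tA/2}(\db A)e^{-tA/2}\big\|_2^2\dd t .
\end{equation}
\end{lemma}
\begin{proof}
Both sides are continuous under uniformly bounded convergence in $H^1$, so we may assume that $A$ is smooth.

We first recall Donaldson's functional. Consider the convex set of positive definite fields $H$ that are continuous on $\sph$ and smooth on both closed hemispheres. On it, consider the one-form
\begin{equation}\label{eq:oneform}
\delta H\mapsto\frac1\pi\int_{\sph}\Tr(\beta\,\db\eta),\qquad \eta:=H^{-1}\delta H,\quad\beta:=H^{-1}\partial H .
\end{equation}
For two commuting variations we have $\delta_i\beta=\partial\eta_i+[\beta,\eta_i]$ and $\delta_2\eta_1-\delta_1\eta_2=[\eta_1,\eta_2]$. In the exterior derivative of \eqref{eq:oneform} the terms with $\beta$ therefore cancel. What remains is the integral of the Jacobian $\Tr(\db\eta_1\partial\eta_2-\partial\eta_1\db\eta_2)$, which is zero. Hence \eqref{eq:oneform} has a primitive $\cM$ with $\cM(I)=0$.

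Along $H_t=H_0e^{t\eta}$, where $\eta^*H_0=H_0\eta$, we have $\partial\eta+[\beta_t,\eta]=H_t^{-1}(\db\eta)^*H_t$. Thus
\begin{equation}\label{eq:convex}
\frac{\mathrm{d}^2}{\mathrm{d}t^2}\cM(H_t)=\frac1\pi\int_{\sph}\big\|H_t^{1/2}(\db\eta)H_t^{-1/2}\big\|_2^2\ge0 .
\end{equation}
In particular, the last term of \eqref{eq:strong} is $\cM(e^A)$.

A smooth positive definite symbol $\bw$ has Wiener--Hopf factorizations $\bw=a_+^*a_+=a_-^*a_-$. Here $a_+$ and $a_-$ are holomorphic and invertible in the inner and the outer hemisphere, respectively. They are smooth up to $\bT$ and, once normalized, depend smoothly on $\bw$. Let $H_{\bw}$ be the field equal to $a_\pm^*a_\pm$ on the two hemispheres. For this field $\beta=a_\pm^{-1}a_\pm'$ is holomorphic, and Stokes' theorem turns \eqref{eq:oneform} into
\begin{equation}\label{eq:boundary}
\frac1{2\pi i}\oint_{\bT}\Tr\big[\eta\,(a_+^{-1}a_+'-a_-^{-1}a_-')\big]\dd\zeta .
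\end{equation}
This vanishes if $\eta=0$ on $\bT$. By \eqref{eq:convex}, $H_{\bw}$ therefore minimizes $\cM$ among the fields equal to $\bw$ on $\bT$.

By the Szeg\H o--Widom theorem \cite{Widom76}, the sequence $\log\det T_n(\bw)-n\int\log\det\bw\dd\mu$ converges to $\log E(\bw)$, where $E(\bw):=\det T(\bw)T(\bw^{-1})$. The sequence is concave by the Hadamard--Fischer inequality, so it is at most its limit. It remains to show that $\log E(\bw)=\cM(H_{\bw})$.

Both sides vanish at $\bw=I$, so we compare their variations, following Widom. We have $T(\bw)=T(a_+^*)T(a_+)$ and $T(\bw^{-1})^{-1}=T(a_-^*)T(a_-)$. With $\eta=\bw^{-1}\delta\bw$, this gives
\begin{align*}
\delta\log E&=\Tr\big[T(\bw)^{-1}T(\delta\bw)+T(\delta(\bw^{-1}))T(\bw^{-1})^{-1}\big]\\
&=\Tr\big[T(a_+^{-1})T(a_+\eta)-T(\eta a_-^{-1})T(a_-)\big].
\end{align*}
In terms of Fourier coefficients, $\Tr[T(b)T(c)-T(bc)]=-\sum_{k>0}k\Tr b_kc_{-k}$. Applying this to both products gives exactly \eqref{eq:boundary}.
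\end{proof}

\begin{lemma}\label{lem:upper}
$\displaystyle\liminf_{n\to\infty}-n^{-2}\log\det T_n(\bw^{(n)})\ge\cC$.
\end{lemma}
\begin{proof}
If $S$ is feasible, then $\bw^{(n)}\le Ce^{-2nS}$ on $\bT$. Apply Lemma \ref{lem:strong} with $A=-2nS$. By \eqref{eq:flag}, the last term of \eqref{eq:strong}, divided by $n^2$, equals
\[
\frac4\pi\int_0^1(1-t)\int_{\sph}\sum_{\lambda\ge\lambda'}e^{-2nt(\lambda-\lambda')}\|P_\lambda(\db S)P_{\lambda'}\|_2^2\dd t .
\]
By dominated convergence this tends to
\[
\frac2\pi\int_{\sph}\sum_\lambda\|P_\lambda(\db S)P_\lambda\|_2^2
=\frac1{2\pi}\int_{\sph}\sum_\lambda\big(\|P_\lambda(\partial_xS)P_\lambda\|_2^2+\|P_\lambda(\partial_yS)P_\lambda\|_2^2\big).
\]
First order perturbation theory along coordinate lines shows that the last integrand is $\sum_i|\nabla\lambda_i(S)|^2$ almost everywhere.
\end{proof}

\subsection{Subharmonic families of norms}

Let $V$ be as in Section \ref{sec:norms}. The trace of a norm is a minimum over bases, so the following statement is not a formal consequence of the definitions.

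\begin{lemma}\label{lem:trace}
For each point $p$ of a plane domain, let $u_p$ be a norm on $V$. Suppose that the functions $u(\ell):p\mapsto u_p(\ell)$, $\ell\ne0$, are subharmonic and uniformly bounded. Then $\tr_Uu$ is subharmonic for every subspace $U$.
\end{lemma}
\begin{proof}
It is enough to treat $U=V$. Let $g_W$ be the functions that \eqref{eq:gap} associates with $u$.

\emph{Step 1.} Assume first that $u_i\in\cD$ for all $i$, and $g_W\in\cD$ for all $W$. For $1\le k<d$, the function $v:=u_{k+1}-u_k$ is the sum of the $g_W$ with $\dim W=k$, and the sets $\{g_W>0\}$ are disjoint. Lemma \ref{lem:delta}(ii), applied to $v-g_W$ and $g_W$, gives $\Delta g_W=\Delta v$ on $\{g_W>0\}$. Elsewhere $\Delta g_W\ge0$, by Lemma \ref{lem:delta}(i). Hence the negative parts of the measures $\Delta g_W$ have a locally finite sum. Since $\sum_Wg_W$ converges as a distribution, so do the positive parts.

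Thus $\nu:=\sum_{W\ne V}|\Delta g_W|$ is locally finite, and the series in \eqref{eq:layers} can be differentiated term by term. Write $\Delta g_W=m_W\nu$. Then
\begin{equation}\label{eq:densities}
\Delta\tr u=\Big(\sum_W(\codim W)\,m_W\Big)\nu,\qquad
\sum_{W\not\ni\ell}m_W\ge0\quad\nu\text{-a.e., for all }\ell\ne0 .
\end{equation}

Call $W$ \emph{active} at $p$ if $m_W(p)\ne0$. Let $W_1,W_2,W_3$ be pairwise incomparable, so that $g_{W_i}g_{W_j}=0$ for $i\ne j$. Consider the set on which all three are active. By Lemma \ref{lem:delta}(ii), the three functions $g_{W_i}$ vanish $\nu$-a.e.\ on it. By (i), the three densities $m_{W_i}$ are then positive $\nu$-a.e.\ on it. By (iii), the set is $\nu$-null.

There are only countably many triples. Hence, at $\nu$-almost every point, the active subspaces contain no antichain of size three. They are then finite in number, and by Dilworth's theorem they form a union of two chains. Let $e_1,\dots,e_d$ be a basis adapted to both chains. For active $W$ we have $\codim W=\#\{i:e_i\notin W\}$, whence
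\[
\sum_W(\codim W)\,m_W=\sum_{i=1}^d\sum_{W\not\ni e_i}m_W\ge0 .
\]
By \eqref{eq:densities}, $\tr u$ is subharmonic.

\emph{Step 2.} The case $d=1$ is trivial. Let $d=2$. The function $u_2$ is subharmonic by \eqref{eq:top}. Given a finite set of lines in $V$, keep the values of $u$ on these lines, and replace them by $u_2$ on all other lines. This gives a family of norms to which Step 1 applies. As the finite set exhausts all lines, the traces decrease pointwise to $\tr u$, which is therefore subharmonic.

\emph{Step 3.} Let $d\ge3$, and assume by induction that $\tr_Uu$ is subharmonic for all $U\ne V$. Fix $U_0$ of codimension two. The function
\[
\ell+U_0\mapsto\tr_{U_0+\langle\ell\rangle}u
\]
is the quotient norm on $V/U_0$, shifted by $\tr_{U_0}u$. Its values are subharmonic. By Step 2 so is its trace, which is $\tr u+\tr_{U_0}u$. Hence $\tr_Uu\in\cD$ for every $U$, including $U=V$.

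By \eqref{eq:top}, the ordered values of every restriction and of every quotient of $u$ now belong to $\cD$. In \eqref{eq:gap}, the minimum is the lowest value of the quotient norm on $V/W$, and the maximum is the highest value of the restriction to $W$. Thus $g_W\in\cD$, and Step 1 applies.
\end{proof}

\subsection{Fields of norms on an algebraic curve}\label{sec:curve}

Replacing each $\bw_j$ by a comparable piecewise algebraic symbol changes $\det T_n(\bw^{(n)})$ by a factor $e^{O(n)}$, and does not change $\cC$. We then split $\bT$ into arcs and $\bw_j^{1/2}$ into rows, and discard zero rows. So we may assume that
\[
\bw_j=1_{J_j}\ell_j^*\ell_j,
\]
where $J_j$ is an arc and $\ell_j\ne0$ is a row vector of algebraic functions.

Choose a compact Riemann surface $X$ and a branched Galois covering $\zeta:X\to\sph$, with group $G$, on which all these functions become meromorphic. We regard $\ell_j$ as a meromorphic row vector on $X$ that agrees with the given branch on a lift $\tilde J_j$ of $J_j$. Functions on $\sph$ are identified with $G$-invariant functions on $X$. The measure $\mu$ is lifted to $\tilde\bT:=\zeta^{-1}(\bT)$, where it has total mass $|G|$.

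\begin{lemma}\label{lem:smallest}
Let $\bw=\sum_j\bw_j$. If $T_n(\bw)$ is invertible for every $n$, then $T_n(\bw)\ge e^{-Cn}I$.
\end{lemma}
\begin{proof}
Consider the span of the vectors $\ell_j\circ\gamma$, $\gamma\in G$, over the field of meromorphic functions on $X$. It is $G$-invariant, so by Galois descent it is spanned by vectors with entries in $\bC(\zeta)$. If it were a proper subspace, some non-zero polynomial vector would be annihilated by every $\ell_j$, contrary to the assumption. So we can choose $d$ linearly independent vectors among the $\ell_j\circ\gamma$.

Let $\ell$ be one of them, and let $f\in\cP_n$ satisfy $\langle f,T_n(\bw)f\rangle\le1$. The meromorphic function $\ell f$ has $L^2(\mu)$-norm at most one on a fixed arc. It has $O(n)$ poles, all in a fixed finite set $Z$. Unless $\ell f=0$, we can write $\log|\ell f|$ as a constant $c$ plus the Green potential of its divisor. Its mean over the arc is at least $c-O(n)$, since the logarithmic kernel has uniformly bounded integrals over the arc. Jensen's inequality gives $c\le O(n)$. On any fixed compact set disjoint from $Z$ we therefore have $\log|\ell f|\le c+O(n)\le O(n)$.

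It follows that $\|f\|\le e^{O(n)}$ on a small disc on which the $d$ chosen rows are finite and independent. Since $f$ has degree less than $n$, a bound of the same form holds on $\bT$.
\end{proof}

Let $\mathbb{K}$ be the field generated over $\mathbb{Q}$ by the entries of all $\ell_j\circ\gamma$. It is countable and $G$-invariant. Let $V:=\mathbb{K}^d$, viewed as a space of row vectors.

A \emph{field of norms} is a family $(\phi_p)$ of norms on $V$, defined for almost all $p\in X$, such that the functions $\phi(\ell)$ are uniformly bounded, belong to $H^1(X)$, and have gradients dominated by a single $L^2$ function. Countable infima and suprema of the $\phi(\ell)$ lie in $H^1(X)$, with the same bound on the gradient. In particular, $\phi_i$ and $g_W$ lie in $H^1(X)$.

Let $\cF$ be the set of fields of norms such that
\begin{equation}\label{eq:F}
\phi(\ell\circ\gamma)=\phi(\ell)\circ\gamma\quad\text{for all }\ell\text{ and }\gamma,\qquad
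\phi(\ell_j)\le\tau_j\quad\mu\text{-a.e.\ on }\tilde J_j\text{, for all }j.
\end{equation}
It is closed under $\vee$ and contains the constant $\min_j\tau_j$. For $\theta\in[0,1]$ put
\[
\cJ_\theta(\phi):=\frac1{|G|}\Big(2\theta\int_{\tilde\bT}\tr\phi\dd\mu-\frac1{2\pi}\sum_{i=1}^d\int_X|\nabla\phi_i|^2\Big).
\]

\begin{lemma}\label{lem:realize}
$\cJ_1(\phi)\le\cC$ for every $\phi\in\cF$.
\end{lemma}
\begin{proof}
For a subspace $W\subset V$, the common kernel in $\bC^d$ of a basis of $W$ defines a meromorphic, hence holomorphic, map from $X$ to a Grassmannian. Let $\Pi_W(p)$ be the orthogonal projection onto its value at $p$; it has rank $\codim W$. For a finite $G$-invariant set $\Lambda$ of proper subspaces, with $0\in\Lambda$, put
\[
S:=\sum_{W\in\Lambda}g_W\Pi_W .
\]
This field is bounded, $G$-invariant and of class $H^1$, so it defines such a field on $\sph$. We have
\[
\db S=\sum_{W\in\Lambda}\big[(\db g_W)\Pi_W+g_W\Pi_W(\db\Pi_W)\Pi_W^c\big].
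\]
At almost every point, only $W=0$ and the subspaces with $g_W>0$ contribute. These form a chain, and their $\Pi_W$ are spectral projections of $S$ onto upper parts of its spectrum. This proves \eqref{eq:flag}.

The chain property passes to boundary values. At almost every point of $\tilde J_j$ we also have
\[
\sum_{W\in\Lambda,\,W\not\ni\ell_j}g_W\le\phi(\ell_j)\le\tau_j .
\]
An eigenvector of $S$ with a larger eigenvalue lies in the range of some $\Pi_W$ with $\ell_j\in W$, and so is annihilated by $\ell_j$. Thus $S$ is feasible.

Finally, $\lambda_i(S)=\sum_{W\in\Lambda,\dim W<i}g_W$. As $\Lambda$ exhausts the proper subspaces, this tends to $\phi_i$ in $H^1$, because the $g_W$ with a given $\dim W$ are non-zero on disjoint sets.
\end{proof}

Call a bounded function $v$ on $X$ \emph{$\theta$-subharmonic} if $v+\theta\log^+|\zeta|$ is subharmonic on $\{\zeta\ne\infty\}$, and $v$ is subharmonic near the poles of $\zeta$. Then $v\in H^1(X)$ and $\Delta v\ge-2\pi\theta\mu$, that is,
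\begin{equation}\label{eq:weak}
\int_X\nabla\eta\cdot\nabla v\le2\pi\theta\int_{\tilde\bT}\eta\dd\mu\qquad\text{for all }0\le\eta\in H^1(X).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $(u_p)_{p\in X}$ be norms on $V$ such that the functions $u(\ell)$ are uniformly bounded and $\theta$-subharmonic. Then $u$ is a field of norms, and $\cJ_\theta(\phi\vee u)\ge\cJ_\theta(\phi)$ for every field of norms $\phi$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:trace}, applied in local coordinates, $\tr_Uu$ is $(\theta\dim U)$-subharmonic for every $U$. By \eqref{eq:top}, $u_i\in H^1(X)$. At each point $u(\ell)$ is one of the $u_i$, so $|\nabla u(\ell)|\le\max_i|\nabla u_i|$ almost everywhere. Thus $u$ is a field of norms.

For subspaces $U\not\subset W$, fix a complement $N(W,U)$ of $W$ in $W+U$, and let
\[
\eta_{W,U}:=\text{the length of }\{t:\ F_t^u=W,\ F_t^\phi=U\}.
\]
As in \eqref{eq:gap}, the endpoints of this interval are countable maxima and minima of values of $u$ and $\phi$. So the $\eta_{W,U}$ are non-negative $H^1$ functions, with a common $L^2$ bound on their gradients. At most $2d$ of them are non-zero at any point.

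Split $X$, up to a null set, into countably many measurable sets on each of which the chains of $u$ and of $\phi$ are constant. Fix one such set and a basis $(e_i)$ adapted to both chains. This basis is also adapted to $\phi\vee u$. If $W$ belongs to the chain of $u$, then $u(\ell+w)=u(\ell)$ for $\ell\notin W$ and $w\in W$, so $N(W,U)$ is isometric to $(W+U)/W$. With $W$ and $U$ running over the two chains, we therefore have on our set
\[
\big(u(e_i)-\phi(e_i)\big)_+=\sum_{W,U:\ e_i\in U\setminus W}\eta_{W,U},\qquad
\tr_{N(W,U)}u=\sum_{i:\ e_i\in U\setminus W}u(e_i).
\]
Real $H^1$ functions $a,b$ satisfy $|\nabla(a\vee b)|^2-|\nabla a|^2\le2\nabla b\cdot\nabla(b-a)_+$. Applying this to $a=\phi(e_i)$ and $b=u(e_i)$, and summing over $i$, we get almost everywhere on $X$
\begin{align*}
\sum_i|\nabla(\phi\vee u)_i|^2-\sum_i|\nabla\phi_i|^2&\le2\sum_{U\not\subset W}\nabla\eta_{W,U}\cdot\nabla\tr_{N(W,U)}u,\\
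\tr(\phi\vee u)-\tr\phi&=\sum_{U\not\subset W}\dim N(W,U)\,\eta_{W,U}.
\end{align*}
The first series is dominated by an integrable function. Integrate it term by term and use \eqref{eq:weak}. By the second identity, the result is at most $4\pi\theta\int_{\tilde\bT}[\tr(\phi\vee u)-\tr\phi]\dd\mu$. This is the assertion.
\end{proof}

\subsection{The limit theorem}

\begin{theorem}\label{thm:szego}
Let $\bw_1,\dots,\bw_m$ be admissible symbols, let $\tau_1,\dots,\tau_m\in\bR$, and let $\cC$ be as in Definition \ref{def:flag}. Then
\begin{equation}\label{eq:szego}
\lim_{n\to\infty}-\frac1{n^2}\log\det T_n\Big(\sum_{j=1}^me^{-2n\tau_j}\bw_j\Big)=\cC .
\end{equation}
The value is finite if and only if $T_n(\sum_j\bw_j)$ is invertible for every $n$.
\end{theorem}
\begin{proof}
Suppose first that a polynomial vector $f\ne0$ is annihilated by all $\bw_j$. Then the determinant vanishes for all large $n$. Let $\Pi$ be the projection onto the holomorphic line bundle spanned by $f$. The fields $(\min_j\tau_j)I+t\Pi$, $t>0$, are feasible and have constant eigenvalues, so $\cC=+\infty$ as well.

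From now on assume invertibility. By Lemma \ref{lem:smallest},
\begin{equation}\label{eq:apriori}
e^{-Cn}I\le T_n(\bw^{(n)})\le e^{Cn}I .
\end{equation}
Together with Lemma \ref{lem:upper}, this shows that $\cC$ is finite. The function $c(\theta):=\sup_{\phi\in\cF}\cJ_\theta(\phi)$ is convex, with $c(0)=0$. Lemma \ref{lem:realize} gives
\begin{equation}\label{eq:c}
2\theta d\min_j\tau_j\le c(\theta)\le\theta\,\cC,\qquad\theta\in[0,1].
\end{equation}

\emph{Reproducing kernels.} For $0\le k<n$, let $(f_i)$ be a basis of $\cP_{k+1}$ that is orthonormal for $T_{k+1}(\bw^{(n)})$, and put
\[
B_{n,k}(\zeta):=\sum_if_i(\zeta)f_i(\zeta)^*.
\]
The matrix $B_{n,k}(0)$ is the corner block of $T_{k+1}(\bw^{(n)})^{-1}$. Its determinant is therefore $\det T_k(\bw^{(n)})/\det T_{k+1}(\bw^{(n)})$, where $\det T_0:=1$. The function $\log\det B_{n,k}$ is subharmonic by the Cauchy--Binet formula. Hence
\begin{equation}\label{eq:telescope}
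-\frac1{n^2}\log\det T_n(\bw^{(n)})\le\int_0^1L_n(\theta)\dd\theta,\qquad
L_n(\theta):=\frac1n\int_{\bT}\log\det B_{n,\lfloor\theta n\rfloor}\dd\mu .
\end{equation}
By \eqref{eq:apriori}, $B_{n,k}(\zeta)$ is within a factor $e^{Cn}$ of $\max\{1,|\zeta|\}^{2k}I$. In particular, the $L_n$ are uniformly bounded.

\emph{The limiting field.} Fix $\theta\in(0,1)$, and write $B_n:=B_{n,\lfloor\theta n\rfloor}$. For $\ell\in V\setminus\{0\}$ consider
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\frac1{2n}\log(\ell B_n\ell^*)-\theta\log^+|\zeta| .
\end{equation}
Outside a finite subset of $X$, the functions under the limit are subharmonic and locally uniformly bounded, and \eqref{eq:limsup} is bounded by a constant independent of $\ell$. By \cite[Theorem 3.4.3]{Ransford}, and since points are removable for bounded subharmonic functions, \eqref{eq:limsup} agrees outside a polar set with a $\theta$-subharmonic function $u(\ell)$ on $X$. Polar sets have zero area and zero $\mu$-measure.

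The relations
\[
u(a\ell)=u(\ell),\qquad u(\ell+\ell')\le\max\{u(\ell),u(\ell')\},\qquad u(\ell\circ\gamma)=u(\ell)\circ\gamma,
\]
for $a\in\mathbb{K}\setminus\{0\}$ and $\gamma\in G$, hold almost everywhere by \eqref{eq:limsup}. They then hold everywhere, since both sides are $\theta$-subharmonic. So $u_p$ is a norm for every $p$. Orthonormality gives $\int_{\tilde J_j}\ell_jB_n\ell_j^*\dd\mu\le dn\,e^{2n\tau_j}$. By Markov's inequality and the Borel--Cantelli lemma, $u(\ell_j)\le\tau_j$ holds $\mu$-a.e.\ on $\tilde J_j$. By Lemma \ref{lem:compare}, $u\in\cF$.

For any basis $e_1,\dots,e_d$ of $V$, Hadamard's inequality gives
\[
|\det(e_1,\dots,e_d)|^2\det B_n\le\prod_ie_iB_ne_i^* .
\]
There are countably many bases, so $\limsup_n\frac1n\log\det B_n\le2\tr u$ holds $\mu$-a.e.\ on $\tilde\bT$. Fatou's lemma yields
\begin{equation}\label{eq:L}
\limsup_{n\to\infty}L_n(\theta)\le L:=\frac2{|G|}\int_{\tilde\bT}\tr u\dd\mu .
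\end{equation}

\emph{Comparison.} Let $\phi\in\cF$ and $\theta<\theta'\le1$. We have $\phi\vee u\in\cF$ and $\tr(\phi\vee u)\ge\tr u$. By Lemma \ref{lem:compare},
\[
c(\theta')\ge\cJ_{\theta'}(\phi\vee u)\ge\cJ_\theta(\phi\vee u)+(\theta'-\theta)L\ge\cJ_\theta(\phi)+(\theta'-\theta)L .
\]
Taking the supremum over $\phi$ shows that $L$ is at most the right derivative $c'_+(\theta)$. By \eqref{eq:telescope}, \eqref{eq:L}, Fatou's lemma and \eqref{eq:c},
\[
\limsup_{n\to\infty}-\frac1{n^2}\log\det T_n(\bw^{(n)})\le\int_0^1c'_+(\theta)\dd\theta\le c(1)\le\cC .
\]
Lemma \ref{lem:upper} completes the proof.
\end{proof}

\begin{cor}\label{cor:positive}
An admissible symbol $\bw$ has $\cC(\bw)>0$ if $\ker\bw\ne0$ on a set of positive measure, and $\cC(\bw)=0$ otherwise.
\end{cor}
\begin{proof}
In the second case feasibility means $S\le0$ on $\bT$, so $S=0$ is optimal. In the first case there are a small disc centred on $\bT$ and a nowhere vanishing holomorphic vector on it that lies in $\ker\bw$ almost everywhere along $\bT$. Let $\Pi$ project onto this vector, and let $\chi\ge0$ be a bump function in the disc, positive at its centre. The field $\ep\chi\Pi$ is feasible. Its value $2\ep\int\chi\dd\mu-O(\ep^2)$ is positive for small $\ep>0$.
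\end{proof}

\begin{rem}\label{rem:abelian}
In the finite case the proof shows that $\cC=\sup_{\cF}\cJ_1$, so algebraic flags suffice. Suppose moreover that all $\ell_j$ belong to one basis of $V$ that is permuted by $G$. Then it is enough to use the fields to which this basis is adapted. Indeed, this subclass of $\cF$ is closed under $\vee$, and $u$ can be replaced by its member with the same values on the basis, which only increases $\tr u$. In this case the problem is a scalar obstacle problem on $X$. In general, the supremum also runs over the regions in which the different conjugate flags are used, and their boundaries play the role of the cuts in \cite{GR,Stahl}.
\end{rem}

\begin{rem}
The limit \eqref{eq:intro szego} need not exist for real-analytic symbols. Put $m_j:=2^{3^j}$, $b:=\sum_{j\ge1}e^{-m_j}\zeta^{-m_j}$, and $\bw:=\ell^*\ell$ with $\ell=(1,b)$. Taking a Schur complement gives $\det T_n(\bw)=\det M_n$. Here $0\le M_n\le I$ acts on scalar polynomials, and $\langle f,M_nf\rangle$ is the squared norm of the negative-frequency part of $bf$.

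For $n=m_j/2$, the $j$-th term of $bf$ shares no frequency with the other terms. Hence $M_n\ge e^{-4n}I$, and $-n^{-2}\log\det M_n\le4$. For $n=2m_j$, the form is $O(e^{-2m_{j+1}})$ on the $m_j$-dimensional space of polynomials divisible by $\zeta^{m_j}$. Along this subsequence $-n^{-2}\log\det M_n\to\infty$.
\end{rem}

\section{R\'enyi divergences and error exponents at speed \texorpdfstring{$n^2$}{n2}}\label{sec:renyi}

\subsection{Finite dimension}

The next lemma separates the modes that are empty in the first state and filled in the second from those for which the opposite holds.

\begin{lemma}\label{lem:factor}
Let $0<Q,R<I$ act on $\bC^N$, and put $E_1:=Q+R^c$ and $E_2:=Q^c+R$. Suppose that $\tilde E_i\ge E_i$ and $\|\tilde E_1^{-1/2}(Q+R-I)\tilde E_2^{-1/2}\|\le1$. Put $\Theta:=\det(\tilde E_1\tilde E_2)/\det(E_1E_2)$. Then, for $s,t\in[0,1]$,
\[
\Big|\log\Tr\om_Q^s\om_R^t-\log\det\big(Q^s+(R^c)^t\big)-\log\det\big((Q^c)^s+R^t\big)\Big|\le CN+\log\Theta,
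\]
with an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $Z_Q:=Q^s+(Q^c)^s$ and $Z_R:=R^t+(R^c)^t$; both lie between $I$ and $2I$. Put $A:=Q^sZ_Q^{-1}$ and $B:=R^tZ_R^{-1}$. By \eqref{eq:finite},
\[
\Tr\om_Q^s\om_R^t=\det(Z_QZ_R)\det(AB+A^cB^c).
\]
With $M:=A+B-I$ we have
\[
\begin{pmatrix}A+B^c&M\\-M&A^c+B\end{pmatrix}
=\begin{pmatrix}A&B^c\\A^c&-B\end{pmatrix}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.
\]
Taking determinants, and using that $A$ commutes with $A^c$, we get
\[
2^N\det(AB+A^cB^c)=\det(A+B^c)\det(A^c+B)\det(I+Y^*Y),
\]
where $Y:=(A+B^c)^{-1/2}M(A^c+B)^{-1/2}$. The operators $A+B^c$ and $A^c+B$ are within a factor $2$ of $Q^s+(R^c)^t$ and $(Q^c)^s+R^t$, respectively. It therefore suffices to prove that $\det(I+Y^*Y)\le20^N\Theta$.

Write $Y=Y_1+Y_2$, according to $M=(Q+R-I)+[(A-Q)+(B-R)]$. We have $Q\le2A$, $Q^c\le2A^c$ and $A-Q=AQ^c-A^cQ$, and all these operators commute. Hence $|A-Q|\le2AA^c\le(AA^c)^{1/2}$. The same holds for $B-R$. Thus
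\[
|\langle f,(A-Q+B-R)g\rangle|\le\|A^{1/2}f\|\,\|(A^c)^{1/2}g\|+\|(B^c)^{1/2}f\|\,\|B^{1/2}g\|,
\]
and the Cauchy--Schwarz inequality gives $\|Y_2\|\le1$.

The operator $Y_1$ is a product of five factors. The outer ones, $(A+B^c)^{-1/2}E_1^{1/2}$ and $E_2^{1/2}(A^c+B)^{-1/2}$, have norm at most $\sqrt2$. The middle one is the contraction in the assumption. The other two, $E_1^{-1/2}\tilde E_1^{1/2}$ and $\tilde E_2^{1/2}E_2^{-1/2}$, have all singular values at least one. It follows that $\|Y_1^{\wedge k}\|^2\le4^N\Theta$ for every $k$. In terms of singular values, $\prod_i\max\{1,s_i(Y_1)\}^2\le4^N\Theta$. Since $s_i(Y)\le s_i(Y_1)+1$, the required bound follows.
\end{proof}

\subsection{Regularized R\'enyi divergences}

Fractional powers of Toeplitz matrices are not Toeplitz. We approximate them by parallel sums $A:B=(A^{-1}+B^{-1})^{-1}$, which are Schur complements of larger block Toeplitz matrices.

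Let $0\le\bv,\bw\le I$ be admissible symbols whose Toeplitz matrices are all invertible. By Lemma \ref{lem:smallest}, we can fix $L$ with $T_n(\bv),T_n(\bw)\ge e^{-2Ln}I$. Given $s,t\in[0,1]$ and $\delta>0$, let $(A_i,B_i)$, $1\le i\le k$, be the list of the pairs
\[
\big(e^{-2ns\tau}I,\ e^{2n(1-s)\tau}T_n(\bv)\big),\qquad
\big(e^{-2nt\tau}I,\ e^{2n(1-t)\tau}T_n(\bw)\big),\qquad\tau\in\delta\bZ\cap[0,L].
\]
The positive definite quadratic form
\begin{equation}\label{eq:big}
(f,f_1,\dots,f_k)\mapsto\sum_{i=1}^k\big[\langle f-f_i,A_i(f-f_i)\rangle+\langle f_i,B_if_i\rangle\big]
\end{equation}
is block Toeplitz. Its symbol has size $(k+1)d$ and is of the form \eqref{eq:weighted}, with data independent of $n$. Let $\cC_0$ be the corresponding value in Definition \ref{def:flag}, and let $\cC_i$ be the value corresponding to $A_i+B_i$. Put
\[
\Psi^\delta_{\bv,\bw}(s,t):=\cC_0-\sum_{i=1}^k\cC_i .
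\]

\begin{lemma}\label{lem:powers}
The limit
\[
\Psi_{\bv,\bw}(s,t):=\lim_{n\to\infty}-\frac1{n^2}\log\det\big(T_n(\bv)^s+T_n(\bw)^t\big)
\]
exists, and $0\le\Psi^\delta_{\bv,\bw}(s,t)-\Psi_{\bv,\bw}(s,t)\le2d\delta$ for every $\delta>0$. Moreover, $\Psi_{\bv,\bw}(1,1)=\cC(\bv+\bw)$.
\end{lemma}
\begin{proof}
Minimizing \eqref{eq:big} over $f_1,\dots,f_k$ gives the form of $M_n:=\sum_i(A_i:B_i)$. The determinant of \eqref{eq:big} is therefore $\det M_n\prod_i\det(A_i+B_i)$. By Theorem \ref{thm:szego}, $-n^{-2}\log\det M_n\to\Psi^\delta_{\bv,\bw}(s,t)$.

Let $y=e^{-2n\tau'}$ with $\tau'\in[0,L]$. The minimum of $e^{-2ns\tau}$ and $e^{2n(1-s)\tau}y$ is at most $y^s$ for every $\tau$. It is at least $e^{-2n\delta}y^s$ if $\tau\le\tau'<\tau+\delta$. The parallel sum of two positive numbers is within a factor $2$ of their minimum. Functional calculus thus gives
\[
\tfrac12e^{-2n\delta}\big(T_n(\bv)^s+T_n(\bw)^t\big)\le M_n\le k\big(T_n(\bv)^s+T_n(\bw)^t\big).
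\]
So all limit points of the sequence in the lemma lie in $[\Psi^\delta-2d\delta,\Psi^\delta]$, and $\delta$ is arbitrary. The last assertion is a case of Theorem \ref{thm:szego}.
\end{proof}

For the rest of the section, $\bq$ and $\br$ define admissible states, with densities $\rho_n=\om_{Q_n}$ and $\sigma_n=\om_{R_n}$. For $s\in[0,1]$ define
\begin{equation}\label{eq:Xi}
\Xi(s,t):=\begin{cases}
\Psi_{\bq,\br^c}(s,t)+\Psi_{\bq^c,\br}(s,t),&0\le t\le1,\\
\Psi_{\bq,\br}(s,-t)+\Psi_{\bq^c,\br^c}(s,-t)+t\,[\cC(\br)+\cC(\br^c)],&-1\le t<0.
\end{cases}
\end{equation}
Recall the R\'enyi $(\alpha,z)$-divergences \cite{AD},
\[
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\Tr\big(\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\big)^z .
\]

\begin{theorem}\label{thm:renyi}
Let $\bq$ and $\br$ define admissible states. For $\alpha\in(0,1)\cup(1,\infty)$ and $\max\{\alpha,1-\alpha\}\le z<\infty$,
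\[
D^{(2)}_{\alpha,z}:=\lim_{n\to\infty}\frac1{n^2}D_{\alpha,z}(\rho_n\|\sigma_n)=\frac z{1-\alpha}\,\Xi\Big(\frac\alpha z,\frac{1-\alpha}z\Big).
\]
In particular, \eqref{eq:fidelity} holds.
\end{theorem}
\begin{proof}
Let $\Pi_1$ and $\Pi_2$ be the pointwise support projections of $\bq+\br^c$ and $\bq^c+\br$. They agree almost everywhere with piecewise algebraic symbols. The matrix $\bq+\br-I=\bq-\br^c=\br-\bq^c$ is a Hermitian contraction that vanishes on both kernels. Hence
\[
|\langle f,(\bq+\br-I)g\rangle|\le\|\Pi_1f\|\,\|\Pi_2g\|
\]
pointwise. After integration, Lemma \ref{lem:factor} applies with $\tilde E_i=2T_n(\Pi_i)$. Since $\cC$ depends only on kernels, Theorem \ref{thm:szego} gives $\log\Theta=o(n^2)$. By Lemma \ref{lem:powers},
\begin{equation}\label{eq:st}
\lim_{n\to\infty}-n^{-2}\log\Tr\rho_n^s\sigma_n^t=\Xi(s,t)
\end{equation}
for $s,t\in[0,1]$. Comparing eigenvalues shows that $\om_R\,\om_{R^c}=\det(RR^c)I$. Applying what we have proved to the pair $\bq,\br^c$ therefore extends \eqref{eq:st} to $t\in[-1,0)$.

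For $y>0$ we have $|\log(1+y^z)-z\log(1+y)|\le|z-1|\log2$. So \eqref{eq:finite} gives
\[
(\alpha-1)D_{\alpha,z}(\rho_n\|\sigma_n)=z\log\Tr\rho_n^{\alpha/z}\sigma_n^{(1-\alpha)/z}+O(n),
\]
and the limit follows from \eqref{eq:st}. The case $\alpha=z=1/2$ is \eqref{eq:fidelity}.
\end{proof}

\subsection{Error exponents}

Put
\[
\psi_n(\alpha):=\log\Tr\rho_n^\alpha\sigma_n^{1-\alpha},\qquad
\psi_n^*(\alpha):=\log\Tr\big(\rho_n^{1/2}\sigma_n^{(1-\alpha)/\alpha}\rho_n^{1/2}\big)^\alpha .
\]
The general results used in \cite{MM} to pass from such functions to error exponents require a differentiable limit, which we have not established. We use a bound on the second derivatives at finite $n$ instead. By Lemma \ref{lem:smallest}, $\log K_{Q_n}$ and $\log K_{R_n}$ have norm $O(n)$, and $\log\rho_n$ and $\log\sigma_n$ have norm $O(n^2)$.

\begin{lemma}\label{lem:variance}
We have $\psi_n''=O(n^3)$ uniformly on $\bR$, and $(\psi_n^*)''=O(n^3)$ uniformly on compact subsets of $(0,\infty)$.
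\end{lemma}
\begin{proof}
By \eqref{eq:finite}, the convex function $\psi_n$ differs by an affine function from $\log\det M(\alpha)$, where $M(\alpha):=K_{Q_n}^{-\alpha}+K_{R_n}^{1-\alpha}$. Since $M''\le Cn^2M$, we get $\psi_n''\le\Tr M^{-1}M''=O(n^3)$.

Likewise, $\psi_n^*$ differs by an affine function from $\Phi(\alpha,(1-\alpha)/\alpha)$, where
\[
\Phi(\alpha,t):=\Tr F(M_t),\qquad F(y):=\log(1+y^\alpha),\qquad M_t:=K_{Q_n}^{1/2}K_{R_n}^tK_{Q_n}^{1/2}.
\]
By polar decomposition, $\partial_t^jM_t=M_t^{1/2}H^jM_t^{1/2}$, with $H$ unitarily equivalent to $\log K_{R_n}$. The functions $yF'$, $y^2F''$, $y\,\partial_\alpha F'$ and $\partial_\alpha^2F$ are bounded on $(0,\infty)$, locally uniformly in $\alpha$. Hence $\partial_t\Phi$, $\partial_t\partial_\alpha\Phi$ and $\partial_\alpha^2\Phi$ are $O(n^2)$. In an eigenbasis of $M_t$, with eigenvalues $y_i$,
\[
\partial_t^2\Phi=\sum_{i,j}\Big[y_iF'(y_i)+y_iy_j\frac{F'(y_i)-F'(y_j)}{y_i-y_j}\Big]|H_{ij}|^2,
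\]
where the quotient means $F''(y_i)$ if $y_i=y_j$. The bracket is bounded, because $|F''(y)|\le C/y^2$. So $\partial_t^2\Phi=O(\Tr H^2)=O(n^3)$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $p_n,q_n$ be positive functions on finite sets, and let $(\alpha_n)$ be a bounded sequence. Suppose that $\log\sum p_n^\alpha q_n^{1-\alpha}=\chi_n(\alpha)+O(\log n)$ and $\chi_n''(\alpha)=O(n^3)$, uniformly for $|\alpha-\alpha_n|\le1/2$. Put
\[
a_n(\alpha):=\chi_n'(\alpha),\qquad b_n(\alpha):=\alpha\chi_n'(\alpha)-\chi_n(\alpha),
\]
and write $a_n,b_n$ for the values at $\alpha_n$. Then $\Omega_n:=\{|\log(p_n/q_n)-a_n|\le n^{15/8}\}$ satisfies
\[
p_n(\Omega_n)=e^{a_n-b_n+o(n^2)},\qquad q_n(\Omega_n)=e^{-b_n+o(n^2)}.
\]
\end{lemma}
\begin{proof}
Consider the probability measure proportional to $p_n^{\alpha_n}q_n^{1-\alpha_n}$. Apply the exponential Markov inequality to $\log(p_n/q_n)$, with parameters $\pm n^{-5/4}$. It bounds the probability of the complement of $\Omega_n$ by $2\exp(-n^{5/8}+O(n^{1/2}))$. On $\Omega_n$, the densities of $p_n$ and $q_n$ with respect to this measure are $e^{a_n-b_n+o(n^2)}$ and $e^{-b_n+o(n^2)}$.
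\end{proof}

\begin{theorem}\label{thm:errors}
Let $\bq$ and $\br$ define admissible states. Then \eqref{eq:chernoff} holds, and so do \eqref{eq:direct} and \eqref{eq:sc} for every $r>0$. Moreover,
\begin{equation}\label{eq:xi bounds}
\tfrac12\,\Xi(1,1)\le\xi\le\Xi(1,1)=\cC(I+\bq-\br)+\cC(I-\bq+\br)<\infty,
\end{equation}
and $\xi>0$ if and only if $\|\bq-\br\|=1$ on a set of positive measure.
\end{theorem}
\begin{proof}
\emph{The Chernoff exponent.} Let $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$ be the eigenvalues and eigenvectors of $\rho_n$ and $\sigma_n$. On the pairs with $\langle e_i,e_j'\rangle\ne0$, put $p_n(i,j):=\lambda_i|\langle e_i,e_j'\rangle|^2$ and $q_n(i,j):=\lambda'_j|\langle e_i,e_j'\rangle|^2$. By \cite{ANSV,NS}, for all $a\in\bR$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:oneshot}
\tfrac12\sum\min\{p_n,e^aq_n\}\le\min_T\{\ep_0(T)+e^a\ep_1(T)\}\le e^{(1-\alpha)a+\psi_n(\alpha)}.
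\end{equation}
By Lemma \ref{lem:variance}, Lemma \ref{lem:tilt} applies with $\chi_n=\psi_n$. For any choice of $\alpha_n\in[0,1]$ it gives
\begin{equation}\label{eq:lower}
\min_T\{\ep_0(T)+e^{a_n}\ep_1(T)\}\ge e^{a_n-b_n-o(n^2)}.
\end{equation}
The functions $\psi_n/n^2$ are uniformly Lipschitz and vanish at $0$ and $1$. By Theorem \ref{thm:renyi} they converge uniformly on $[0,1]$. Choose $\alpha_n\in[0,1]$ with $\psi_n'(\alpha_n)=0$. Then \eqref{eq:oneshot} and \eqref{eq:lower} give $\log\ep_n^{\mathrm{sym}}=\min\psi_n+o(n^2)$, which proves \eqref{eq:chernoff}.

The bounds \eqref{eq:xi bounds} follow from $\Tr\rho_n^{1/2}\sigma_n^{1/2}\le\|\rho_n^{1/2}\sigma_n^{1/2}\|_1$ and $\Tr\rho_n\sigma_n\le\Tr\rho_n^\alpha\sigma_n^{1-\alpha}$. The criterion for $\xi>0$ then follows from Corollary \ref{cor:positive}.

\emph{The direct exponent.} For $\alpha\in(0,1)$, take $a=(rn^2+\psi_n(\alpha))/\alpha$ in \eqref{eq:oneshot}. The minimizing test has $\ep_1\le e^{-rn^2}$ and $-\log\ep_0\ge[(\alpha-1)rn^2-\psi_n(\alpha)]/\alpha$. So the lower limit in \eqref{eq:direct} is at least $H_r$.

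For the converse fix $0<r'<r$. If $b_n(1)\le r'n^2$, take $\alpha_n=1$; then $b_n-a_n=0\le n^2H_{r'}$. Otherwise, since $b_n(0)=0$, we can choose $\alpha_n$ with $b_n=r'n^2$. These $\alpha_n$ stay away from zero, because $b_n(\alpha)\le C\alpha n^2$. Hence
\[
b_n-a_n=\frac{(\alpha_n-1)r'n^2-\psi_n(\alpha_n)}{\alpha_n}\le n^2\big(H_{r'}+o(1)\big).
\]
In both cases, a test with $\ep_1\le e^{-rn^2}$ has $e^{a_n}\ep_1\le e^{a_n-b_n-(r-r')n^2}$. By \eqref{eq:lower} it has $\ep_0\ge e^{a_n-b_n-o(n^2)}$. The upper limit in \eqref{eq:direct} is thus at most $H_{r'}$. The function $r\mapsto H_r$ is finite and convex on $(0,\infty)$, hence continuous, and we let $r'\to r$.

\emph{The strong converse exponent.} For $\alpha>1$, the monotonicity of the sandwiched divergence under measurements \cite{MO} gives $(1-\ep_0)^\alpha\ep_1^{1-\alpha}\le e^{\psi_n^*(\alpha)}$. So the lower limit in \eqref{eq:sc} is at least $H_r^*$.

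For attainability we group the eigenvalues and pinch, as in \cite{MM,MO2}. Round the eigenvalues of $\sigma_n$ up to integer powers of $e$. The resulting operator satisfies $\sigma_n\le\tilde\sigma_n\le e\sigma_n$ and has $O(n^2)$ distinct eigenvalues. Pinch $\rho_n$ by its spectral projections. Now let $p_n$ and $q_n$ be the eigenvalues of the pinched state and of $\tilde\sigma_n$, in a common eigenbasis. The rounding changes $\psi_n^*(\alpha)$ by at most $|\alpha-1|$. A pinching with $k$ blocks changes it by $O(\log k)$, locally uniformly in $\alpha\ge1/2$ \cite[Lemma 3]{HT}. Thus Lemma \ref{lem:tilt} applies with $\chi_n=\psi_n^*$. Since $\log(p_n/q_n)=O(n^2)$, it also follows that $\psi_n^*/n^2$ converges uniformly on $[1,A]$, for any fixed $A>1$.

For $\alpha_n\in[1,A]$, use the projection corresponding to $\Omega_n$, multiplied by $\min\{1,e^{-rn^2}/q_n(\Omega_n)\}$. This test has $\ep_1\le e^{-rn^2}$, and
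\begin{equation}\label{eq:success}
-\log(1-\ep_0)=\max\{b_n,rn^2\}-a_n+o(n^2).
\end{equation}
If $b_n(1)\ge rn^2$, take $\alpha_n=1$; then \eqref{eq:success} is $o(n^2)$, while $H_r^*\ge0$. Otherwise, if $b_n(\alpha_n)=rn^2$ for some $\alpha_n\in[1,A]$, then \eqref{eq:success} equals
\[
\frac{(\alpha_n-1)rn^2-\psi_n^*(\alpha_n)}{\alpha_n}+o(n^2)\le n^2\big(H_r^*+o(1)\big).
\]
In the remaining case $b_n(A)<rn^2$, and we take $\alpha_n=A$. Since $q_n(\Omega_n)\le e$, we have $b_n\ge-o(n^2)$, that is, $a_n\ge\psi_n^*(A)/A-o(n^2)$. So \eqref{eq:success} is at most $n^2(H_r^*+r/A+o(1))$. Letting $A\to\infty$ proves \eqref{eq:sc}.
\end{proof}

\section{An insulator against a metal}\label{sec:example}

Let $0<\kappa<1$, and let $\bq$ be the projection onto the negative eigenspace of the dimerized hopping Hamiltonian
\[
\bh(\zeta)=\begin{pmatrix}0&1+\kappa\zeta^{-1}\\1+\kappa\zeta&0\end{pmatrix}.
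\]
Its spectrum is $\Sigma=[-1-\kappa,-1+\kappa]\cup[1-\kappa,1+\kappa]$, which has logarithmic capacity $\sqrt\kappa$. Fix $x_0\in(0,\pi)$. Let $\br$ define an admissible state with $\br(e^{ix})=I$ for $x_0<|x|\le\pi$. For almost all $|x|<x_0$, let $\br(e^{ix})$ be a rank-one projection that does not commute with $\bq(e^{ix})$. This describes a two-band metal whose upper band is partially filled. Put
\[
E:=[-1-\kappa,-1+\kappa]\cup\big[\,|1+\kappa e^{ix_0}|,\,1+\kappa\,\big].
\]

\begin{cor}
For these two states,
\[
\big\|\rho_n^{1/2}\sigma_n^{1/2}\big\|_1=\Big(\frac{\capa E}{\sqrt\kappa}\Big)^{n^2+o(n^2)}.
\]
\end{cor}
\begin{proof}
The symbol $\bq^c+\br$ is invertible almost everywhere, and $\bq+\br^c$ has the same kernel as $1_E(\bh)$. By \eqref{eq:fidelity}, we have to compute $\cC(1_E(\bh))$. Take for $X$ the curve $\lambda^2=(1+\kappa\zeta)(1+\kappa/\zeta)$. The left eigenvectors $(\pm\lambda,1+\kappa/\zeta)$ of $\bh$ form a basis that is permuted by $G$. By Remark \ref{rem:abelian},
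\[
\cC(1_E(\bh))=\sup\Big\{2\int_{\tilde\bT}v\dd\mu-\frac1{2\pi}\int_X|\nabla v|^2:\ v\le0\text{ on }\lambda^{-1}(E)\Big\},
\]
where $v$ runs over bounded $H^1$ functions on $X$.

Let $\mathcal{G}_E$ and $\mathcal{G}_\Sigma$ be the Green functions of the complements of $E$ and $\Sigma$, with pole at infinity. We have $\mathcal{G}_\Sigma\circ\lambda=\frac12\big|\log|\zeta|\big|$. The bounded function $v:=(\mathcal{G}_E-\mathcal{G}_\Sigma)\circ\lambda$ vanishes on $\lambda^{-1}(E)$, and $\Delta v+2\pi\mu$ is a positive measure carried by this set. By concavity $v$ is a maximizer, and integration by parts shows that the maximum is $\int_{\tilde\bT}v\dd\mu$. The sum of $v$ over the two sheets is harmonic in $|\zeta|>1$, and $\lambda=\infty$ over $\zeta=\infty$. Hence the maximum equals $2\log(\capa\Sigma/\capa E)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AD} K.~M.~R. Audenaert, N.~Datta. $\alpha$-$z$-R\'enyi relative entropies. \emph{J. Math. Phys.} 56:022202, 2015.

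\bibitem{ANSV} K.~M.~R. Audenaert, M.~Nussbaum, A.~Szko\l a, F.~Verstraete. Asymptotic error rates in quantum hypothesis testing. \emph{Comm. Math. Phys.} 279:251--283, 2008.

\bibitem{BB} R.~Berman, S.~Boucksom. Growth of balls of holomorphic sections and energy at equilibrium. \emph{Invent. Math.} 181:337--394, 2010.

\bibitem{BMMZ} G.~Bunth, G.~Mar\'oti, M.~Mosonyi, Z.~Zimbor\'as. Super-exponential distinguishability of correlated quantum states. \emph{Lett. Math. Phys.} 113:7, 2023.

\bibitem{Donaldson85} S.~K. Donaldson. Anti self-dual Yang--Mills connections over complex algebraic surfaces and stable vector bundles. \emph{Proc. London Math. Soc.} 50:1--26, 1985.

\bibitem{Donaldson92} S.~K. Donaldson. Boundary value problems for Yang--Mills fields. \emph{J. Geom. Phys.} 8:89--122, 1992.

\bibitem{EFS} A.~Eremenko, B.~Fuglede, M.~Sodin. On the Riesz charge of the lower envelope of $\delta$-subharmonic functions. \emph{Potential Anal.} 1:191--204, 1992.

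\bibitem{ES} A.~Eremenko, M.~Sodin. The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. \emph{St. Petersburg Math. J.} 3:109--136, 1992.

\bibitem{Finski} S.~Finski. Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry. arXiv:2502.01554.

\bibitem{Fuglede} B.~Fuglede. Some properties of the Riesz charge associated with a $\delta$-subharmonic function. \emph{Potential Anal.} 1:355--371, 1992.

\bibitem{GR} A.~A. Gonchar, E.~A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions. \emph{Math. USSR-Sb.} 62:305--348, 1989.

\bibitem{GS} M.~Gromov, R.~Schoen. Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one. \emph{Publ. Math. IH\'ES} 76:165--246, 1992.

\bibitem{Hayashi} M.~Hayashi. Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding. \emph{Phys. Rev. A} 76:062301, 2007.

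\bibitem{HT} M.~Hayashi, M.~Tomamichel. Correlation detection and an operational interpretation of the R\'enyi mutual information. \emph{J. Math. Phys.} 57:102201, 2016.

\bibitem{KNPS} L.~Katzarkov, A.~Noll, P.~Pandit, C.~Simpson. Harmonic maps to buildings and singular perturbation theory. \emph{Comm. Math. Phys.} 336:853--903, 2015.

\bibitem{KPSC} A.~V. Komlov, R.~V. Palvelev, S.~P. Suetin, E.~M. Chirka. Hermite--Pad\'e approximants for meromorphic functions on a compact Riemann surface. \emph{Russian Math. Surveys} 72:671--706, 2017.

\bibitem{MM} G.~Mar\'oti-Zareczky, M.~Mosonyi. R\'enyi divergences and binary state discrimination error exponents for fermionic quasi-free states. arXiv:2605.31379.

\bibitem{MHOF} M.~Mosonyi, F.~Hiai, T.~Ogawa, M.~Fannes. Asymptotic distinguishability measures for shift-invariant quasi-free states of fermionic lattice systems. \emph{J. Math. Phys.} 49:072104, 2008.

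\bibitem{MO} M.~Mosonyi, T.~Ogawa. Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies. \emph{Comm. Math. Phys.} 334:1617--1648, 2015.

\bibitem{MO2} M.~Mosonyi, T.~Ogawa. Two approaches to obtain the strong converse exponent of quantum hypothesis testing for general sequences of quantum states. \emph{IEEE Trans. Inform. Theory} 61:6975--6994, 2015.

\bibitem{NS} M.~Nussbaum, A.~Szko\l a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37:1040--1057, 2009.

\bibitem{Nuttall} J.~Nuttall. Asymptotics of diagonal Hermite--Pad\'e polynomials. \emph{J. Approx. Theory} 42:299--386, 1984.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane.} Cambridge University Press, 1995.

\bibitem{Simpson} C.~T. Simpson. Constructing variations of Hodge structure using Yang--Mills theory and applications to uniformization. \emph{J. Amer. Math. Soc.} 1:867--918, 1988.

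\bibitem{Stahl} H.~Stahl. The convergence of Pad\'e approximants to functions with branch points. \emph{J. Approx. Theory} 91:139--204, 1997.

\bibitem{UY} K.~Uhlenbeck, S.-T. Yau. On the existence of Hermitian--Yang--Mills connections in stable vector bundles. \emph{Comm. Pure Appl. Math.} 39:S257--S293, 1986.

\bibitem{Widom71} H.~Widom. The strong Szeg\H o limit theorem for circular arcs. \emph{Indiana Univ. Math. J.} 21:277--283, 1971.

\bibitem{Widom76} H.~Widom. Asymptotic behavior of block Toeplitz matrices and determinants. II. \emph{Adv. Math.} 21:1--29, 1976.

\end{thebibliography}

\end{document}
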